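\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}

\title{A short proof of the robustness of posterior means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $X \mid \theta \sim \Norm(\theta, \sigma^2)$, where $\sigma > 0$ is
known.\footnote{The sign of $\sigma$ plays no role. If one admits $\sigma = 0$, with the
posterior a point mass at $X$, then Theorem~\ref{thm:main} is trivial in that case.}
A statistician estimates $\theta$ by its posterior mean under a prior $G_1$, although
$\theta$ is actually drawn from $G_0$. Each of the two distributions is centered and has
variance at most $V$. The statistician's mean squared error is
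\[
R(G_1, \sigma; G_0) \equiv \E_{G_0}\left[(\E_{G_1}[\theta \mid X] - \theta)^2\right].
\]
Does $V$ alone control this error, whatever the noise level?

Theorem 1 of \citet{chen2023} gives such control under a further assumption. If
\[
\max\left(1 - G_1(s), G_1(-s)\right) \le C_{G_1} s^{-k}
\quad \text{for all } s > 0,
\]
where $k > 2$, it bounds $\E_{G_0}[\E_{G_1}[\theta \mid X]^2]$ by a constant
$Q(C_{G_1}, k, V)$. This note gives a short proof of that theorem with $Q = 53V$. The
proof never uses the tail assumption, which may therefore be dropped.\footnote{A bound
with no tail assumption was asserted in the first version of \citet{chen2023} and
withdrawn because of an error in its proof; see footnote 1 of the revised version.
Theorem~\ref{thm:main} shows that the assertion is true.

Several ingredients below come from earlier work. The first inequality in
\eqref{eq:jensen} is the Jensen argument behind the score bound of \citet{jiangzhang2009};
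see also Lemma 1 of \citet{jiang2020}. The last two inequalities in \eqref{eq:jensen} are
Lemma 2 of \citet{chen2023}, whose Lemma 1 combines the same two facts to bound the
posterior mean pointwise. The passage from the squared posterior mean to the posterior
second moment is also taken from Chen's proof, and changing measure on an event where the
likelihood ratio is bounded is a standard device. What we add is the choice of that event,
through the random threshold \eqref{eq:threshold}. It replaces Chen's integration of
posterior tail probabilities over separate ranges of the true mean, the observation, and
the tail level.}
By Minkowski's inequality, it follows that
\[
R(G_1, \sigma; G_0) \le \left(\sqrt{53 V} + \sqrt{V}\right)^2 \le 69 V.
\]

We work with the posterior second moment, and with the likelihood ratio between a true
mean $\mu$ and the statistician's model. Writing $f_X(x \mid \theta)$ for the
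$\Norm(\theta, \sigma^2)$ density, these are
\[
h(x) \equiv \E_{G_1}[\theta^2 \mid X = x], \qquad
L_\mu(x) \equiv \frac{f_X(x \mid \mu)}{f(x)}, \qquad
\text{where } f(x) \equiv \int f_X(x \mid \theta)\, G_1(d\theta).
\]
Lemma~\ref{lemma:pointwise} bounds $h$ and $L_\mu$ pointwise by Jensen's inequality.
Theorem~\ref{thm:main} then applies one bound or the other, according to the realized
noise.

\begin{lemma}
\label{lemma:pointwise}
Let $G_1$ be centered with variance at most $V$. For all $x, \mu \in \R$,
\[
h(x) \le 4x^2 + 2V
\qquad \text{and} \qquad
\log L_\mu(x) \le \frac{x^2 + V - (x - \mu)^2}{2\sigma^2}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $D = (\theta - x)^2 / (2\sigma^2)$. The posterior has density
$e^{-D} / \E_{G_1}[e^{-D}]$ with respect to $G_1$. Jensen's inequality, used first under
the posterior and then under the prior, gives
\begin{equation}
\label{eq:jensen}
\E_{G_1}[D \mid X = x]
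\le \log \E_{G_1}[e^{D} \mid X = x]
= -\log \E_{G_1}[e^{-D}]
\le \E_{G_1}[D]
\le \frac{x^2 + V}{2\sigma^2}.
\end{equation}
In particular $\E_{G_1}[(\theta - x)^2 \mid X = x] \le x^2 + V$, and the first claim
follows from $\theta^2 \le 2(\theta - x)^2 + 2x^2$. The second follows from
\eqref{eq:jensen} because
$L_\mu(x) = e^{-(x - \mu)^2/(2\sigma^2)} / \E_{G_1}[e^{-D}]$.
\end{proof}

The bound on $h$ is useful when $\sigma$ is small. The bound on $L_\mu$ is useful when
$\sigma$ is large, since it lets us average $h$ under the statistician's own model, where
its mean is at most $V$. We let the boundary between small and large depend on the
observation.

\begin{theorem}
\label{thm:main}
Let $G_0$ and $G_1$ be centered with variances at most $V$. For every $\sigma > 0$,
\[
\E_{G_0}\left[\E_{G_1}[\theta \mid X]^2\right]
\le \E_{G_0}\left[\E_{G_1}[\theta^2 \mid X]\right] \le 53 V.
\]
\end{theorem}

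\begin{proof}
The first inequality is Jensen's. For the second, write $X = \mu + \sigma Z$ with
$\mu \sim G_0$ and $Z \sim \Norm(0,1)$ independent, and set
\begin{equation}
\label{eq:threshold}
W \equiv V + \mu^2 + \mu^2 Z^2.
\end{equation}
Where $\sigma^2 \ge W$, Lemma~\ref{lemma:pointwise} gives
\[
\log L_\mu(X) \le \frac{V + \mu^2 + 2\mu\sigma Z}{2\sigma^2}
\le \frac{W + \sigma^2}{2\sigma^2} \le 1.
\tag{$2\mu\sigma Z \le \mu^2 Z^2 + \sigma^2$}
\]
Where $\sigma^2 < W$, it gives
\[
h(X) \le 4X^2 + 2V \le 8\mu^2 + 8WZ^2 + 2V.
\tag{$X^2 \le 2\mu^2 + 2\sigma^2 Z^2$}
\]
In either case,
\begin{equation}
\label{eq:pointwise}
h(X) \le e\, \frac{h(X)}{L_\mu(X)} + 8\mu^2 + 8WZ^2 + 2V.
\end{equation}
It remains to take expectations. Given $\mu$, the density of $X$ is $L_\mu f$, so
\[
\E\left[\frac{h(X)}{L_\mu(X)} \,\middle|\, \mu\right]
= \int h(x) f(x)\, dx = \E_{G_1}[\theta^2] \le V.
\tag{Iterated expectations}
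\]
Since $\E[Z^2] = 1$ and $\E[Z^4] = 3$, we also have
$\E[WZ^2] = V + 4\E[\mu^2] \le 5V$. Hence \eqref{eq:pointwise} yields
\[
\E_{G_0}[h(X)] \le (e + 8 + 40 + 2)\, V \le 53 V. \qedhere
\]
\end{proof}

\begin{thebibliography}{3}

\bibitem[Chen(2023)]{chen2023}
\textsc{Chen, J.} (2023). On the robustness of posterior means. arXiv:2303.08653, revised
version dated December 2024.

\bibitem[Jiang(2020)]{jiang2020}
\textsc{Jiang, W.} (2020). On general maximum likelihood empirical Bayes estimation of
heteroscedastic IID normal means. \textit{Electronic Journal of Statistics},
\textbf{14} (1), 2272--2297.

\bibitem[Jiang and Zhang(2009)]{jiangzhang2009}
\textsc{Jiang, W.} and \textsc{Zhang, C.-H.} (2009). General maximum likelihood empirical
Bayes estimation of normal means. \textit{The Annals of Statistics}, \textbf{37} (4),
1647--1684.

\end{thebibliography}

\end{document}
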